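\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\NP}{$\mathcal{NP}$}
\newcommand{\Pclass}{$\mathcal{P}$}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Cany}{C_\textsc{any}}
\newcommand{\Cequal}{C_\textsc{equal}}
\newcommand{\Clevel}{C_\textsc{level}}
\newcommand{\Cflip}{C_\textsc{flip}}
\newcommand{\Cdist}{C_\textsc{dist}}
\DeclareMathOperator{\quota}{quota}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\score}{score}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\title{On $k$-Approval Bribery in Voting with CP-Nets:\\ Beyond Powers of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dorn and Krüger showed that bribing unweighted voters whose preferences are CP-nets, with an arbitrary flip cost for each voter and issue, takes polynomial time under plurality and veto. They showed the same for $k$-approval if $k$ is a power of two and all voters order the issues alike, and asked about other values of $k$. For $m$ binary issues in a common order, we give an algorithm for all $k$ that is fixed-parameter tractable in a parameter read off the binary digits of $k$. Together with a reduction, it yields a dichotomy for $k=\lfloor\alpha2^m\rfloor+\delta$ with fixed rational $\alpha$ and fixed integer $\delta$: the problem is in \Pclass{} if $\alpha$ is dyadic and $|\delta|$ is zero or a power of two, and \NP-complete otherwise. If the voters may order the issues differently, it is \NP-complete for $k$-approval and $k$-veto for every fixed $k\ge2$.
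\end{abstract}

\section{Introduction}

This paper takes up a question of Dorn and Krüger~\cite{DK} on bribery in elections over several binary issues. In such an election a candidate is an assignment to all $m$ issues, so there are $2^m$ candidates. Each voter describes her preferences by a CP-net~\cite{Bou}, which states the value she prefers for each issue given the values of some other issues. Together with an order of importance on the issues, the net determines a ranking of all candidates.

Voting with CP-nets goes back to Rossi \textit{et al.}~\cite{RVW}. We study the rule One-Step-$k$-Approval ($OK$), under which every voter gives a point to each of her $k$ best candidates. Its extreme cases are plurality ($OP$, $k=1$) and veto ($OV$, $k=2^m-1$). As the candidates are so numerous, it is natural to consider a fixed number of approvals, a fixed number of vetoes, and also a fixed fraction of approved candidates. Lang \textit{et al.}~\cite{LMX} studied winner determination for such values of $k$ with the closely related conditionally lexicographic preferences.

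In the bribery problem of Faliszewski \textit{et al.}~\cite{FHH}, an agent with a limited budget pays voters to change their votes so that his preferred candidate wins. For explicitly given rankings, the problem is easy for $k$-approval with $k\le2$ and \NP-complete for $k\ge3$, as shown by Lin~\cite{Lin}. The last cases with individual prices were settled by Fitzsimmons and Hemaspaandra~\cite{FH}. These results do not decide the problem for CP-nets, where only special rankings and special changes are available.

Mattei \textit{et al.}~\cite{Mat} introduced bribery for CP-nets, with several cost schemes and with three bribery actions that say which issues the briber may influence. Dorn and Krüger~\cite{DK} proved that for unweighted voters the problem is in \Pclass{} for $OP$ and $OV$ even under the scheme $\Cany$, in which each voter has an arbitrary cost for each issue. They obtained the same for $OK^*$, the case in which all voters use a common order of the issues and $k$ is a power of two. This case reduces to plurality, and they left the other values of $k$ open. Later, Dorn \textit{et al.}~\cite{DKS} classified the destructive problem, and showed that determining a winner is \NP-hard if the voters have individual orders and $k$ may be exponentially large. We know of no later progress on the constructive problem.

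We extend the theorem of Dorn and Krüger and locate its limit. All our results are for unweighted voters and, unless we say otherwise, for all three bribery actions and the cost schemes $\Cflip$, $\Clevel$ and $\Cany$. For $1\le k<2^m$ put
\[
\lambda(m,k)=\min\left\{i\ge0:\ \begin{array}{l}\text{the distance from $k$ to the nearest}\\ \text{multiple of $2^{m-i}$ is a power of two}\end{array}\right\},
\]
where $1$ counts as a power of two. The values of $k$ in $OP$, $OV$ and $OK^*$ all have $\lambda=0$.

For a common order, we solve the problem in time $2^{2^{O(\lambda)}}$ times a polynomial in the input size (Theorem~\ref{thm:alg}). Under the Exponential Time Hypothesis, the double exponential cannot be avoided (Corollary~\ref{cor:general}). Our main result, Theorem~\ref{thm:main}, classifies for a common order all rules with
\[
k=\lfloor\alpha2^m\rfloor+\delta,\qquad \alpha\in[0,1]\text{ rational},\quad\delta\in\mathbb Z .
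\]
Bribery is in \Pclass{} if $\alpha$ is dyadic (its reduced denominator is a power of two) and $|\delta|$ is zero or a power of two. It is \NP-complete otherwise. For example, $k=2^m-4$ and $k=2^{m-1}\pm1$ are easy, while $k=3$, $k=2^m-3$, $k=2^{m-1}+3$ and $k=\lfloor2^m/3\rfloor$ are hard.

The common order is essential. If two different orders may occur, then $k$-approval and $k$-veto are \NP-complete for every fixed $k\ge2$ (Theorem~\ref{thm:individual}). The costs matter as well. If the order is common and every voter accepts any change for a flat individual price, then bribery takes polynomial time even when $k$ is part of the input (Theorem~\ref{thm:equal}).

Our algorithm for bounded $\lambda$ builds on the flow method of Faliszewski~\cite{Fal} and on the idea from~\cite{Mat,DK} of keeping only the cheapest options of each voter. Using a mixed integer program whose continuous part can be made integral follows Bredereck \textit{et al.}~\cite{Bre}.

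Section~\ref{sec:prel} fixes the model and lists the results we use. Section~\ref{sec:complexity} first describes the sets a voter can approve, then gives the algorithms, and then the reduction and the two dichotomies. Section~\ref{sec:results} contains an overview and the cases that remain open.

\section{Preliminaries}\label{sec:prel}

We work in the model of~\cite{Mat,DK}.

\subsection{CP-nets}

There are $m$ issues $X_1,\dots,X_m$ with domain $\{0,1\}$, and the candidates are the elements of $\{0,1\}^m$. A \emph{CP-net} gives each issue a set of parents, of size bounded by a constant. For each assignment to the parents it has one \emph{cp-statement}, which names the preferred value of the issue. An issue without parents is \emph{independent}, and the others are \emph{dependent}.

Each of the $n$ voters has a CP-net and an order of the issues in which parents precede their children. The profile has a \emph{common order} if all voters use the order $\Ord\colon X_1>\dots>X_m$. Otherwise we speak of \emph{individual orders}.

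Write a candidate as $c=c_1\dots c_m$ in the order of a given voter. Let $\rho(c)_j=0$ if $c_j$ is her preferred value of the $j$th issue, given the values of its parents in $c$, and let $\rho(c)_j=1$ otherwise. Thus $\rho(c)_j\oplus c_j$ depends only on $c_1,\dots,c_{j-1}$, and $\rho$ induces a bijection on the prefixes of each length. The voter ranks the candidates by increasing $\rho(c)$, read as a binary number with the most significant digit first.

\subsection{Voting}

Let $1\le k<2^m$. Under $OK$ a voter \emph{approves} $c$ if $\rho(c)<k$. The \emph{score} of a candidate is the number of voters who approve it, and all candidates of maximum score win. By $k$-veto we mean $(2^m-k)$-approval. If $k$ is part of the input, it is written in binary. If $k$ is a function of $m$, we assume that $1\le k<2^m$ for all large $m$ and admit only values of $m$ for which this holds.

\subsection{Bribery}

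The briber flips cp-statements. Under the \emph{bribery actions} $IV$, $DV$ and $IV+DV$ he may do so for independent issues, for dependent issues, and for all issues, respectively. We call these issues \emph{permitted}. A voter's order never changes, and dependence and costs refer to her original net. We consider four cost schemes.
\begin{itemize}
\item $\Cany$: the input gives a nonnegative integer for each voter and issue, and this is the cost of a flip in that issue. As in the algorithm of~\cite{DK}, all statements of one voter for one issue have the same cost. The costs of several flips add up.
\item $\Cflip$: the special case in which every flip costs $1$.
\item $\Clevel$: the special case in which a flip in $X$ costs $K+1-\operatorname{level}(X)$. Independent issues have level $1$, any other issue lies one level beyond its deepest parent, and $K$ is the largest level in the net.
\item $\Cequal$: any nonempty set of flips in one net costs $1$.
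\end{itemize}
The cost for voter $i$ is multiplied by the entry $Q[i]$ of a cost vector $\mathbf Q\in\mathbb N^n$.

\begin{quote}
\textsc{$(OK,A,C)$-Bribery}\\
\textbf{Given:} A profile of $n$ voters over $m$ issues, a number $k$, costs according to the scheme $C$, a cost vector $\mathbf Q$, a budget $\beta$, and a candidate $p$.\\
\textbf{Question:} Can $p$ be made a winner by flips that the action $A$ permits and that cost at most $\beta$ in total?
\end{quote}

We write $|I|$ for the size of an instance. Our algorithms use three known results.
\begin{enumerate}
\item Given $m$ items with nonnegative sizes, the $j$ subsets of smallest total size can be listed in time polynomial in $j$ and the input size~\cite[Theorem~2]{DK}. (One adds the items one by one and always keeps the $j$ smallest subsets, which also works for items of size zero.)
\item A feasible minimum cost flow problem with finite integer lower and upper bounds has an integral optimal solution, and one can be found in polynomial time~\cite{AMO}.
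\item Feasibility of a mixed integer linear program with $j$ integer variables can be decided in time $2^{j^{O(1)}}$ times a polynomial in its size~\cite{Len,Kan,FT}; see also~\cite{Bre}.
\end{enumerate}

Our hardness proofs start from the following \NP-complete problem~\cite{Karp}.

\begin{quote}
\textsc{3-Dimensional Matching (3DM)}\\
\textbf{Given:} Disjoint sets $E_1,E_2,E_3$ of size $q\ge1$ and a set of $\nu$ triples from $E_1\times E_2\times E_3$.\\
\textbf{Question:} Are there $q$ of these triples that contain every element exactly once?
\end{quote}
We assume that every element occurs in some triple, so $q\le\nu$.

\section{Computational Complexity of Bribery under $k$-Approval}\label{sec:complexity}

\subsection{The approved sets}

We first describe a vote by a single binary string. Write $k=\sum_{j=1}^mk_j2^{m-j}$ with $k_j\in\{0,1\}$, and let $d$ be the largest index with $k_d=1$. Whether $\rho(c)<k$ depends only on the first $d$ digits of $\rho(c)$, and so only on the voter's first $d$ issues. For a common order we therefore truncate all candidates, including $p$, to $d$ digits. This does not affect whether $p$ wins. Define
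\[
g_j=k_j\quad(1\le j<d),\qquad g_d=k_{d-1},\qquad g_{d+1}=1-g_d,
\]
where $k_0=0$, and put $\sigma=g_{d+1}-g_d\in\{-1,1\}$. For $z,c\in\{0,1\}^d$ let $\ell(z,c)$ be the first index at which $z$ and $c$ differ, with $\ell(z,z)=d+1$. The \emph{position} of a voter is the unique $z\in\{0,1\}^d$ with $\rho(z)=g_1\dots g_d$.

\begin{lemma}\label{lem:position}
Fix a voter and write candidates in her order, truncated to $d$ digits.
\begin{enumerate}
\item If her position is $z$, then she gives $g_{\ell(z,c)}$ points to the candidate $c$.
\item For $z'\in\{0,1\}^d$ let $J(z')=\{j\le d:\rho(z')_j\ne g_j\}$. Moving her to position $z'$ requires a flip in each issue of $J(z')$, and one flip in each of these issues suffices. The map $J$ is a bijection onto the subsets of $\{1,\dots,d\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=\ell(z,c)$. The strings $\rho(c)$ and $\rho(z)$ agree before index $\ell$, and they differ at $\ell$ if $\ell\le d$. If $\ell<d$, then $\rho(c)$ first differs from $k$ at digit $\ell$, so $c$ is approved exactly if $k_\ell=1$. If $\ell\ge d$, then $\rho(c)$ agrees with $k$ before digit $d$, so $c$ is approved exactly if $\rho(c)_d=0$. For both $\ell=d$ and $\ell=d+1$ we have $\rho(c)_d=1-g_\ell$. This proves the first claim.

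A bribery changes $\rho(z')_j$ if and only if it flips the one statement for the $j$th issue whose condition $z'$ satisfies. This gives the second claim. The map $J$ is a bijection because $\rho$ is one.
\end{proof}

From now on we regard a bribery as a choice of a position for each voter.

\begin{lemma}\label{lem:lambda}
The number $\lambda=\lambda(m,k)$ is the least $i\ge0$ with $g_{i+1}=\dots=g_d$, and $k\equiv\pm2^{m-d}\pmod{2^{m-\lambda}}$. If $\lambda>0$, then $\lambda\le d-2$ and $g_\lambda\ne g_d$.
\end{lemma}

\begin{proof}
The distance from $k$ to the nearest multiple of $2^{m-i}$ is zero for $i\ge d$, and an odd multiple of $2^{m-d}$ for $i<d$. So it is a power of two exactly if $i<d$ and $k\equiv\pm2^{m-d}\pmod{2^{m-i}}$. This congruence says that $k_{i+1},\dots,k_{d-1}$ are all $0$ or all $1$. The claims follow because $g_d=g_{d-1}$ for $d\ge2$.
\end{proof}

\begin{example}
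Let $m\ge4$. For $k=3$ we have $g=0\dots0110$ and $\lambda=m-2$. A voter at position $z$ approves the three other candidates that share the first $m-2$ digits of $z$. For $k=2^{m-1}+1$ we have $g=10\dots01$ and $\lambda=1$. A voter at position $z$ approves $z$ and every candidate whose first digit is not $z_1$.
\end{example}

\subsection{Tractability results for a common order}

The idea of the first algorithm is to divide the candidates into $2^\lambda$ blocks. Once the number of voters in each block is fixed, the election behaves like plurality or veto with a separate threshold for each block.

\begin{theorem}\label{thm:alg}
Let $A\in\{IV,DV,IV+DV\}$ and $C\in\{\Cequal,\Cflip,\Clevel,\Cany\}$. For a common order, and with $k$ part of the input, \textsc{$(OK,A,C)$-Bribery} is solvable in time $2^{2^{O(\lambda)}}|I|^{O(1)}$, where $\lambda=\lambda(m,k)$.
\end{theorem}

\begin{proof}
A \emph{block} is the set of strings in $\{0,1\}^d$ with a given prefix of length $\lambda$. For distinct blocks $B',B$ whose prefixes first differ at index $\ell$, put $H(B',B)=g_\ell$. Put $H(B,B)=g_d$. Suppose that $x_z$ voters have position $z$ and that $y_B$ voters have a position in $B$. By Lemmas~\ref{lem:position} and~\ref{lem:lambda},
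\begin{equation}\label{eq:score}
\score(c)=F_B+\sigma x_c\quad\text{for }c\in B,\qquad\text{where }F_B=\sum_{B'}H(B',B)\,y_{B'}.
\end{equation}

\emph{Few positions suffice.} For each voter and each block $B$, list the $n+1$ cheapest positions in $B$ that she can reach by permitted flips, or all of them if there are fewer. Also list $p$ if she can reach it. The prefix of $B$ determines $J\cap\{1,\dots,\lambda\}$, and the rest of $J$ is an arbitrary set of permitted issues among those numbered $\lambda+1,\dots,d$. So each list is found in polynomial time by enumerating smallest subsets. For $\Cequal$ we take the empty subset first and then arbitrary ones.

Consider a successful bribery in which some voter has a position $z\in B$ that is not listed for her. Then $z\ne p$, and $n+1$ of her listed positions in $B$ cost no more than $z$. One of them, say $z'$, is unoccupied and different from $p$. Move her to $z'$. By~\eqref{eq:score}, only the scores of $z$ and $z'$ change. If $\sigma=1$, the only score that rises is that of $z'$. It becomes $F_B+1$, which is at most the old score of $z$. If $\sigma=-1$, the only score that rises is that of $z$. It is then at most $F_B$, which is the old score of $z'$. In both cases $p$ still wins. Repeating this, we may assume that every voter takes one of her listed positions.

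\emph{The program.} Let $Z$ consist of $p$ and all listed positions. We use integer variables $y_B$ and $r$ in $\{0,\dots,n\}$, and a real variable $\xi_{i,z}\ge0$ for each position $z$ listed for voter $i$. With $x_z=\sum_i\xi_{i,z}$ and $F_B$ as in~\eqref{eq:score}, the constraints are
\begin{align*}
\textstyle\sum_z\xi_{i,z}&=1 &&\text{for each voter }i,\\
\textstyle\sum_{z\in B\cap Z}x_z&=y_B &&\text{for each block }B,\\
F_B+\sigma x_z&\le r &&\text{for each $B$ and $z\in B\cap Z$, with equality for }z=p,\\
F_B&\le r &&\text{for each block }B\not\subseteq Z.
\end{align*}
We also require that the total cost, which is linear in $\xi$, is at most $\beta$. By~\eqref{eq:score}, the integral solutions are exactly the successful briberies that use listed positions.

Fix the integer variables. The last family of constraints does not involve $\xi$. The other three describe a flow from the voters through the positions to the blocks, with integer bounds on the flow through each position. Minimizing the cost is thus a minimum cost flow problem, and a solution with real $\xi$ yields one with integral $\xi$. The program has $2^\lambda+1$ integer variables and size $2^{O(\lambda)}|I|^{O(1)}$, which gives the running time.
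\end{proof}

For bounded $\lambda$ no integer programming is needed, since one can try all values of $y$ and $r$. If every voter can be moved anywhere for a flat price, the dependence on $\lambda$ disappears.

\begin{theorem}\label{thm:equal}
For a common order, \textsc{$(OK,IV+DV,\Cequal)$-Bribery} is in \Pclass{}, even if $k$ is part of the input.
\end{theorem}

\begin{proof}
Let $n_z$ voters have position $z$ initially. Let $\price_z(x)$ be the sum of the $\max\{0,n_z-x\}$ smallest values $Q[i]$ among these voters. The least cost of reaching multiplicities $(x_z)$ with $\sum_zx_z=n$ is $\sum_z\price_z(x_z)$. Indeed, the surplus voters have to leave their positions, and they can be sent wherever voters are missing.

For a prefix $u$ of length $j\le d$ and $0\le x,r\le n$, consider all ways to place $x$ voters on the positions starting with $u$ so that the following holds. Every candidate starting with $u$ receives at most $r$ points from these voters, and $p$ receives exactly $r$ if it starts with $u$. Let $W_u(x,r)$ be the least value of $\sum_z\price_z(x_z)$ over these placements, where $z$ ranges over the positions starting with $u$. Set $W_u(x,r)=\infty$ if there is no such placement or if $r<0$.

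For $j=d$ we have $W_u(x,r)=\price_u(x)$ if $g_{d+1}x\le r$, with equality required for $u=p$, and $W_u(x,r)=\infty$ otherwise. For $j<d$, a voter whose position starts with $u0$ gives $g_{j+1}$ points to every candidate starting with $u1$, and conversely. Hence
\[
W_u(x,r)=\min_{x'+x''=x}\bigl(W_{u0}(x',r-g_{j+1}x'')+W_{u1}(x'',r-g_{j+1}x')\bigr).
\]
The optimal cost is $\min_rW_u(n,r)$ for the empty prefix $u$.

At most $(n+1)(d+1)$ strings $u$ are prefixes of $p$ or of an initial position. For every other $u$, all prices involved vanish and the table $W_u$ depends only on the length of $u$. So we compute $O(nm)$ tables, each with $O(n^3)$ arithmetic operations.
\end{proof}

\subsection{A reduction from \textsc{3DM}}

All our hardness results come from one construction. It has two variants, each with its own depth $t$.
\begin{itemize}
\item In the \emph{one-order variant}, all voters use $\Ord$, and $t=\lambda-1$.
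\item In the \emph{two-order variant}, $k$ is even, so that $d<m$, and $t=d-2$. Every voter uses $\Ord$ or the order $\Ord'$ obtained from it by exchanging $X_d$ and $X_{d+1}$.
\end{itemize}
The idea is as follows. Each bribable voter has one intended position in a region $L$ and one in a region $R$, and a single flip in an issue $X_s$ takes her from one to the other. Initially the candidates in $L$ have too many points, and removing the excess uses up the budget. This turns the winning conditions into equations. The equations in $R$ make the voters of a triple act together, and those in $L$ say that each element is covered once.

\begin{lemma}\label{lem:reduction}
Let $A\in\{IV,DV,IV+DV\}$ and $C\in\{\Cflip,\Clevel,\Cany\}$. Suppose we are given a \textsc{3DM} instance with $\nu$ triples, numbers $m$ and $k$, one of the two variants, and integers $a\ge0$ and $s$. Assume that $2^{t-s}\ge7\nu$, that $g_1=\dots=g_a=0$, and that one of the following holds:
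\begin{enumerate}
\item[(a)] $s=a+2$ and $g_{a+1}=1$;
\item[(b)] $s=a+1$, $g_s=0$ and $a>3\nu$;
\item[(c)] $s=2$, $a=0$ and $C=\Cany$.
\end{enumerate}
Then one can construct an equivalent instance of \textsc{$(OK,A,C)$-Bribery} in this variant, with these $m$ and $k$, in which every issue has at most one parent. The time is polynomial in $m$ and $2^d$ in cases (a) and (c), and polynomial in $m$ and $2^{d-a}$ in case (b).
\end{lemma}

\begin{proof}
We truncate candidates to $X_1,\dots,X_d$ in the one-order variant and to $X_1,\dots,X_{d+1}$ in the two-order variant. A \emph{ballot} is one of the available orders together with a position. For a string $u$ of length less than $d$, the \emph{region} $[u]$ is the set of candidates starting with $u$. A ballot \emph{lies in} $[u]$ if its position starts with $u$. Lemma~\ref{lem:position} and $g_d\ne g_{d+1}$ give the following fact.
\begin{enumerate}
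\item[(F)] A ballot outside $[u]$ gives $g_\ell$ points to every candidate in $[u]$, where $\ell$ is the first index at which its position differs from $u$. A ballot in $[u]$ approves a nonempty proper subset of $[u]$, whose size depends only on the length of $u$.
\end{enumerate}

\medskip\noindent\emph{Regions.} Regions whose prefix has length $a$ are called \emph{zones}. A ballot approves nothing outside its zone. The \emph{main zone} $[0^a]$ contains
\[
L=[0^{s-1}0]\qquad\text{and}\qquad R=[0^{s-1}1].
\]
In cases (a) and (c) we call all zones \emph{populated} and choose $p\in[0^a1]$. In case (b) we choose $p\in[1^a]$, and the populated zones are $[1^a]$ and those whose prefix contains at most one $1$.

Regions whose prefix has length $t$ are called \emph{cells}. We identify the cells with one another by deleting the prefix. The \emph{type} of a ballot consists of its order and the digits of its position after the $t$th.

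\medskip\noindent\emph{The gadget.} We specify a subset $T$ of a cell and two lists of ballots in that cell, the \emph{on list} and the \emph{off list}. They have the same length $w$ and the following properties.
\begin{enumerate}
\item[(G1)] Each candidate in $T$ receives equally many points from the two lists.
\item[(G2)] Let $U$ be a selection from the $2w$ entries of the lists. Suppose that the points from $U$ minus the points from the off list are constant on $T$. In the one-order variant, $U$ then contains all or none of the on list. In the two-order variant, $U$ is the on list or the off list.
\end{enumerate}

In the one-order variant, a cell consists of two blocks $B$ and $B'$, each with at least four elements by Lemma~\ref{lem:lambda}. Choose distinct $z_1,z_2,z_3,z_4\in B$ and some $z_5\in B'$. Let $T=\{z_1,z_2,z_3\}$. The on list is $(z_1,z_2,z_3)$ and the off list is $(z_4,z_4,z_5)$, so $w=3$. A candidate $c\in T$ receives $g_d+\sigma$ points from the position $c$, and $g_d$ points from every other position in $B$. It receives $g_\lambda=g_d+\sigma$ points from $z_5$. Both lists therefore give it $3g_d+\sigma$ points, which is (G1). The ballots $z_4$ and $z_5$ treat all of $T$ alike, while $z_j$ singles out the candidate $z_j$ for $j\le3$. This gives (G2).

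In the two-order variant, a cell consists of the eight assignments to $X_{d-1}$, $X_d$ and $X_{d+1}$, and $T$ is the whole cell. The on list consists of the two ballots with order $\Ord$ whose positions end in $00$ and $01$. The off list consists of the two such ballots with order $\Ord'$, so $w=2$. Recall that $g_{d-1}=g_d$. The on ballot ending in $0e$ gives $g_d+\sigma$ points to the candidates with $X_{d-1}=0$ and $X_d=e$, and $g_d$ points to the rest of the cell. The off ballots do the same with $X_{d+1}$ in place of $X_d$. This gives (G1). For (G2), let $u_e,u'_e\in\{0,1\}$ say whether $U$ contains the on ballot and the off ballot ending in $0e$. The difference in (G2) is $g_d(|U|-2)$ on the candidates with $X_{d-1}=1$. On the candidate $0ee'$ it is $g_d(|U|-2)+\sigma(u_e+u'_{e'}-1)$. Hence $u_e+u'_{e'}=1$ for all $e$ and $e'$, as required.

Let $T^*$ be the union of the copies of $T$ in all cells of $R$, and put $b=w\nu$.

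\medskip\noindent\emph{A reference election.} We construct a multiset $\Pi$ of ballots in the populated zones and a number $r$ with the following properties.
\begin{enumerate}
\item[(E)] $\Pi$ contains at least $b$ copies of every ballot in the main zone. Candidates in $R\setminus T^*$ have score at most $r-3$, and all other candidates in populated zones have score $r$.
\end{enumerate}
Start with $N$ copies of every ballot in every populated zone. By symmetry, all candidates in these zones have the same score, which we call $r$. In the two-order variant $T^*=R$, so we take $N=b$ and are done.

In the one-order variant we have to lower the scores on $R\setminus T^*$ without changing any other score. Let $h=d-a$. Consider the symmetric matrix $M=(g_{\ell(z,c)})$ indexed by the $2^h$ strings of the main zone. It maps a vector of multiplicities to the vector of scores. Let $f$ be the indicator vector of $R\setminus T^*$. For $a\le i\le d$, let $f_i(c)$ be the average of $f$ over the strings that share the first $i$ digits of $c$. Put $\varphi_a=f_a$ and $\varphi_i=f_i-f_{i-1}$ for $i>a$. Then $f=\sum_{i=a}^d\varphi_i$ is the usual Haar decomposition. Each $2^h\varphi_i$ is integral, and the entries of $\varphi_i$ lie in $[-1,1]$.

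We claim that $M\varphi_i=\mu_i\varphi_i$ for nonzero integers $\mu_i$ with $|\mu_i|\le2^h$. Let
\[
\kappa_i=g_{d+1}+\sum_{j=i+1}^dg_j2^{d-j}.
\]
This is the number of strings $z$ with $\ell(z,c)>i$ and $g_{\ell(z,c)}=1$, for any fixed $c$. For $i<d$ we have $0<\kappa_i<2^{d-i}$. The vector $\varphi_a$ is constant, so $\mu_a=\kappa_a$. For $i>a$, the vector $\varphi_i$ depends only on the first $i$ digits and changes its sign with the $i$th. In the sum $\sum_zg_{\ell(z,c)}\varphi_i(z)$, the terms with $\ell(z,c)<i$ therefore cancel. Those with $\ell(z,c)=i$ contribute $-g_i2^{d-i}\varphi_i(c)$, and the rest contribute $\kappa_i\varphi_i(c)$. So $\mu_i=\kappa_i-g_i2^{d-i}$, which is nonzero for $i<d$. For $i>\lambda$, which includes $i=d$, we have $g_i=\dots=g_d$ and thus $\mu_i=\sigma$. This proves the claim.

The vector $f$ vanishes outside $R$ and is the same on all cells of $R$. Hence $\varphi_i=0$ for $s<i<\lambda$. As $s\le a+2$, the choice
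\[
D=3\cdot2^h\,|\mu_a\mu_{a+1}\mu_s\mu_\lambda|,\qquad \Delta=-D\sum_{i=a}^d\varphi_i/\mu_i
\]
gives an integral vector $\Delta$ with $M\Delta=-Df$. Here $3\le D\le3\cdot2^{5h}$, and the entries of $\Delta$ are at most $(h+1)D$ in absolute value. Take $N=(h+1)D+b$ and change the multiplicities in the main zone by $\Delta$. Then (E) holds.

In both variants, $\Pi$ has $2^{O(d-a)}$ ballots in each populated zone. There are $2^a$ such zones in cases (a) and (c), and $a+2$ in case (b). The instance will have $|\Pi|$ voters, which gives the time bounds.

\medskip\noindent\emph{The voters.} Number the entries of the on list $1,\dots,w$ and those of the off list $w+1,\dots,2w$. For each triple and each $j\le2w$ we create a voter, called the $j$th \emph{token} of the triple. There are $2b$ tokens.

We divide the tokens into \emph{groups}. For $j\le3$, each element of $E_j$ has a group $G$, which consists of the $j$th tokens of the triples containing that element, and we put $o_G=1$. For $j>3$, all $j$th tokens form one group $G$, and we put $o_G=q$. Let
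\[
\quota(G)=\begin{cases}o_G&\text{if }j\le w,\\ |G|-o_G&\text{if }j>w.\end{cases}
\]
For a fixed $j$ the quotas add up to $q$ if $j\le w$, and to $\nu-q$ if $j>w$. All quotas together add up to $b$.

There are at most $\nu+3q+3\le7\nu$ triples and groups. Give them pairwise distinct addresses in $\{0,1\}^{t-s}$. A triple owns the cell of $R$ with its address, and a group owns the cell of $L$ with its address. A $j$th token has two designated ballots, both of the type of the $j$th list entry. Her \emph{port} lies in the cell of her triple, and her \emph{home} lies in the cell of her group. All tokens of a group have the same home.

A token uses the order of her two ballots. Let $z$ and $z'$ be the positions of her home and her port. Her CP-net is defined as follows.
\begin{itemize}
\item For $A\in\{IV,IV+DV\}$, the issue $X_s$ is independent with preferred value $0$. For $A=DV$, it has the parent $X_1$, and its preferred value is the value of $X_1$.
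\item If $z_i=z'_i$, her $i$th issue is independent with preferred value $z_i\oplus g_i$. This covers all $i<s$ and all $t<i\le d$.
\item If $i>s$ and $z_i\ne z'_i$, the issue $X_i$ has the parent $X_s$. Its preferred value is $z_i\oplus g_i$ for $X_s=0$ and $z'_i\oplus g_i$ for $X_s=1$.
\item Her issues after the $d$th are independent with preferred value $0$.
\end{itemize}
Thus all tokens start at home if $g_s=0$, and at their ports if $g_s=1$. The issue $X_s$ is permitted, and the set $J=\{s\}$ moves a token to her other designated ballot. We call this move a \emph{switch}.

Put $\gamma=2$ for $\Clevel$ and $\gamma=1$ otherwise, and let $\beta=b\gamma$. Tokens have $Q[i]=1$. Under $\Cany$ all flips cost $1$, except that in case (c) all flips outside $X_s$ cost $\beta+1$. Since addresses are distinct, some issue of each token depends on $X_s$. Under $\Clevel$ her net therefore has three levels for $DV$ and two levels otherwise. So in every case a switch costs $\gamma$ and all flips have positive cost. In cases (a) and (b), every permitted flip of a token in $X_1,\dots,X_s$ costs $\gamma$.

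Finally, remove from $\Pi$ the off list in the cell of each triple, and $|G|-\quota(G)$ copies of the home of each group $G$. This removes $b$ ballots in $R$ and $b$ ballots in $L$, which is possible by (E). Each remaining ballot is cast by a \emph{fixed voter}, whose issues are all independent and who has $Q[i]=\beta+1$. Fixed voters cannot be bribed. All ballots in $L\cup R$ treat $p$ alike, so $p$ has score $r$ as long as all tokens lie in $L\cup R$.

\medskip\noindent\emph{From a matching to a bribery.} Given a solution of the \textsc{3DM} instance, put the first $w$ tokens of each chosen triple and the last $w$ tokens of each other triple at their ports. Put all other tokens at home. There are now $b$ tokens in each of $L$ and $R$, so this takes $b$ switches and costs $\beta$. Each group $G$ has $\quota(G)$ tokens at their ports. The resulting election is therefore $\Pi$ with the off list replaced by the on list in $q$ cells. By (F) and (G1), this changes only scores in $R\setminus T^*$, and each by at most $3$. By (E), $p$ wins.

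\medskip\noindent\emph{From a bribery to a matching.} Consider a bribery of cost at most $\beta$ that makes $p$ win.

\smallskip\noindent\emph{Step 1: all scores are at most $r$.} It suffices to show this for $p$. In case (a), all tokens approve $p$ from the start. In case (b), a token needs $a>b$ flips in $X_1,\dots,X_a$ to reach the zone of $p$, which is forbidden or too expensive. In case (c), only switches are affordable. So $p$ never gains a point.

It follows that no token ends in a populated zone other than the main zone. In such a zone the fixed voters already give $r$ points to every candidate, and the token would add one more to some candidate.

\smallskip\noindent\emph{Step 2: exactly $b$ tokens switch, and no other token moves.} A ballot in $L$ approves a fixed number $\kappa$ of the candidates in $L$, where $0<\kappa<|L|$. A ballot in $R$ approves $g_s|L|$ of them. A token who moves from her initial region to the other one therefore lowers the total score of $L$ by
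\[
\eta=\bigl|\kappa-g_s|L|\bigr|>0 .
\]
Comparison with $\Pi$ shows that this total is initially $r|L|+b\eta$. By Step~1, the bribery lowers it by at least $b\eta$.

In case (c) only switches are affordable, so $b$ of them are needed, and they use up the budget.

In case (a) all tokens stay in the main zone, which is $L\cup R\cup[0^a1]$. A token in $[0^a1]$ approves all of $L$. Hence only moves between $L$ and $R$ lower the total, and at least $b$ tokens make such a move. Each of them needs a flip in $X_s$. These flips use up the budget, so there are no others.

In case (b) the tokens start in $L$, and $\eta=\kappa$. A token lowers the total only by leaving $L$, and then by at most $\eta$. So at least $b$ tokens leave $L$, and each of them needs a flip in one of $X_1,\dots,X_s$. Again these flips use up the budget, so each of these tokens has a single flip and no other token moves. A single flip in $X_i$ with $i\le a$ leads to a populated zone other than the main zone, which Step~1 excludes. Thus all $b$ moves are switches.

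\smallskip\noindent\emph{Step 3: every group $G$ has exactly $\quota(G)$ tokens at their ports.} By Step~2, the total score of $L$ is $r|L|$. By Step~1, every candidate in $L$ then has score $r$, as in $\Pi$. Consider the cell of $G$. Ballots outside it treat all its candidates alike. Inside it, the bribed election can differ from $\Pi$ only in the multiplicity of the home of $G$. This ballot approves a nonempty proper subset of the cell, so its multiplicity is the same in both elections. This is the claim.

\smallskip\noindent\emph{Step 4: every candidate in $T^*$ has score $r$.} Consider the total score of $T^*$. Every ballot in $L$ contributes $g_s|T^*|$ to it. Since all cells of $R$ carry the same set $T$, (F) shows that the contribution of a ballot in $R$ depends only on its type. By (F) and (G1), the on list and the off list contribute equally. By Step~3, the tokens at their ports have the types of $q$ on lists and $\nu-q$ off lists, and $b$ tokens are at home. The ballots removed from $\Pi$ were $\nu$ off lists and $b$ ballots in $L$. So the total is $r|T^*|$, as in $\Pi$, and the claim follows from Step~1.

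\smallskip Now fix a triple, and let $U$ consist of its tokens that are at their ports. In its cell, the bribed election has $U$ where $\Pi$ has the off list. Both elections give $r$ points to all of $T$, and ballots outside the cell treat all of $T$ alike. Hence (G2) applies to $U$. Call the triple \emph{chosen} if its first token is at her port. Let $j\le3$. If $j\le w$, the $j$th token is at her port exactly if the triple is chosen. If $j>w$, she is at her port exactly if the triple is not chosen. In both cases Step~3 says that each element of $E_j$ lies in exactly one chosen triple. The chosen triples solve the \textsc{3DM} instance.
\end{proof}

\subsection{The dichotomies}

For a common order the bribery problem is in \NP{}, even if $k$ is part of the input. To see this, guess the new positions. By Lemma~\ref{lem:position}, the score of a candidate is determined by its longest prefix $u$ that is also a prefix of some voter's position. There are at most $n(d+1)$ prefixes of positions. Such a prefix $u$ arises from a candidate exactly if it has length $d$ or one of $u0,u1$ is not a prefix of a position. So the maximum score can be computed in polynomial time.

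We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix a rational $\alpha\in[0,1]$ and an integer $\delta$ such that $k=\lfloor\alpha2^m\rfloor+\delta$ satisfies $1\le k<2^m$ for all large $m$. Let $A\in\{IV,DV,IV+DV\}$ and $C\in\{\Cflip,\Clevel,\Cany\}$. For a common order, \textsc{$(OK,A,C)$-Bribery} is in \Pclass{} if $\alpha$ is dyadic and $|\delta|$ is zero or a power of two. Otherwise it is \NP-complete, even if every issue has at most one parent.
\end{theorem}

\begin{proof}
Throughout, $m$ is large and constants may depend on $\alpha$ and $\delta$. Small values of $m$ do not matter, since $\lambda<m$.

First let $\alpha$ be dyadic, with $\alpha2^e$ an integer. Then $k\equiv\delta\pmod{2^{m-e}}$. If $\delta=0$, then $\lambda<d\le e$. If $|\delta|$ is a power of two, then $\lambda\le e$ by definition. In both cases Theorem~\ref{thm:alg} gives a polynomial algorithm.

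We claim that $\lambda\ge m-O(1)$ in all other cases. If $\alpha$ is dyadic, then $2^{m-d}$ is the largest power of two dividing $\delta$. By Lemma~\ref{lem:lambda}, one of the two nonzero constants $\delta\pm2^{m-d}$ is divisible by $2^{m-\max\{\lambda,e\}}$. So $m-\max\{\lambda,e\}$ is bounded, and the claim follows.

If $\alpha$ is not dyadic, let $v$ be its denominator. For every $i\ge0$, the number $\alpha2^i$ has distance at least $1/v$ from the integers. Hence $k$ has distance at least $2^{m-i}/v-|\delta|-1$ from the multiples of $2^{m-i}$. For $i=d$ the distance is zero, so $2^{m-d}$ is bounded. For $i=\lambda$ it is $2^{m-d}$, so $2^{m-\lambda}$ is bounded as well. This proves the claim.

Given a \textsc{3DM} instance with $\nu$ triples, we now apply the one-order variant of Lemma~\ref{lem:reduction}, for which $t\ge m-O(1)$.

If $\alpha>0$, let $a$ be the number of leading zeros of $k_1\dots k_m$, which is bounded. Put $s=a+2$. A choice of $m=\log_2\nu+O(1)$ ensures $2^{t-s}\ge7\nu$. Case (a) applies, and $2^d=O(\nu)$.

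If $\alpha=0$, then $k$ is constant, so all but the last $O(1)$ digits of $g$ are zero. Put $a=3\nu+1$ and $s=a+1$. A choice of $m=s+\log_2\nu+O(1)$ ensures $2^{t-s}\ge7\nu$ and $g_1=\dots=g_s=0$. Case (b) applies, and $2^{d-a}=O(\nu)$.

In both cases the reduction takes polynomial time.
\end{proof}

Lemma~\ref{lem:reduction} also covers functions $k$ outside this family, and it shows that the running time in Theorem~\ref{thm:alg} has the right form. The Exponential Time Hypothesis~\cite{IPZ} implies that satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $2^{o(n)}$.

\begin{corollary}\label{cor:general}
Let $A\in\{IV,DV,IV+DV\}$, and consider profiles with a common order.
\begin{enumerate}
\item Let $k(m)$ be computable in time polynomial in $m$, with $\lambda(m,k(m))\ge\varepsilon m$ for some $\varepsilon>0$ and all large $m$. Then \textsc{$(OK,A,\Cany)$-Bribery} with $k=k(m)$ is \NP-complete.
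\item Let $C\in\{\Cflip,\Clevel,\Cany\}$. Under the Exponential Time Hypothesis, \textsc{$(OK,A,C)$-Bribery} cannot be solved in time $2^{2^{o(\lambda)}}|I|^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, choose $m=O(\log\nu)$ with $2^{\lambda-3}\ge7\nu$ and use case (c) of Lemma~\ref{lem:reduction}. For the second, take $k=2^m-3$, which has $g_1=1$ and $\lambda=m-2$. Case (a) with $a=0$ gives instances of polynomial size with $2^\lambda=O(\nu)$. The supposed algorithm would solve \textsc{3DM} in time $2^{\nu^{o(1)}}$, and hence satisfiability in time $2^{n^{o(1)}}$.
\end{proof}

With individual orders, the powers of two other than $1$ become hard as well.

\begin{theorem}\label{thm:individual}
Fix $k\ge1$, and let $A\in\{IV,DV,IV+DV\}$ and $C\in\{\Cflip,\Clevel,\Cany\}$. For individual orders, bribery under $k$-approval and under $k$-veto is in \Pclass{} if $k=1$ and \NP-complete if $k\ge2$. Hardness holds even if every issue has at most one parent and at most two orders occur, which differ by exchanging two adjacent issues.
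\end{theorem}

\begin{proof}
The case $k=1$ is due to Dorn and Krüger~\cite[Theorems~3 and~7]{DK}. For every fixed $k$ the problems are in \NP{}, because one can list the at most $kn$ candidates that are approved or vetoed, respectively.

If $k\ge3$ is odd, hardness follows from Theorem~\ref{thm:main} with $(\alpha,\delta)=(0,k)$ and $(\alpha,\delta)=(1,-k)$. If $k$ is even, then so is $2^m-k$, and both numbers have $d=m-O(1)$. The two-order variant of Lemma~\ref{lem:reduction} thus has $t=m-O(1)$. We choose $a$, $s$ and $m$ as in the proof of Theorem~\ref{thm:main}, using case (b) for approval and case (a) for veto.
\end{proof}

\section{Results and discussion}\label{sec:results}

Table~\ref{table:results} compares our results with the earlier ones.

\begin{table}[htb]
\caption{Bribery of unweighted voters under $OK$, for the cost schemes $\Cflip$, $\Clevel$, $\Cany$ and all three bribery actions. In the rows that mention $\alpha$, we have $k=\lfloor\alpha2^m\rfloor+\delta$ with fixed rational $\alpha$ and fixed integer $\delta$.}\label{table:results}
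\centering\small
\begin{tabular}{llll}
\toprule
orders & number of approvals & complexity & source\\
\midrule
common & $k=2^j$ or $k=2^m-1$ & \Pclass & \cite{Mat,DK}\\
 & $\lambda(m,k)$ bounded & \Pclass & Thm.~\ref{thm:alg}\\
 & $\alpha$ dyadic, $|\delta|\in\{0,1,2,4,8,\dots\}$ & \Pclass & Thm.~\ref{thm:main}\\
 & all other $(\alpha,\delta)$ & \NP-complete & Thm.~\ref{thm:main}\\
\midrule
individual & $k=1$ or $k=2^m-1$ & \Pclass & \cite{Mat,DK}\\
 & $k$ or $2^m-k$ fixed and at least $2$ & \NP-complete & Thm.~\ref{thm:individual}\\
\bottomrule
\end{tabular}
\end{table}

For a fixed number of approvals, neither of the two assumptions behind $OK^*$ can be dropped unless \Pclass{}${}={}$\NP{}. In the proof of Theorem~\ref{thm:individual}, all dependency graphs are even compatible with the single order $\Ord$. So the voters must actually rank the candidates by a common order, and the mere existence of a compatible one is not enough. When $k$ grows with $m$, the tractable range for a common order is larger than was known, and contains every $k$ with bounded $\lambda$.

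Theorems~\ref{thm:alg} and~\ref{thm:main} carry over to negative bribery, where a voter who does not approve $p$ may not be made to approve $p$. In the algorithm one deletes the variables of the forbidden positions. The exchange argument stays valid, because it never changes whether a voter approves $p$. In the reduction, a switch does not change this either.

Our reduction uses a cost vector with the two values $1$ and $\beta+1$. Under $\Cany$ these factors can be absorbed into the flip costs, and under $DV$ they are unnecessary because the fixed voters have no dependent issues. We do not know whether the dichotomies survive with $Q[i]=1$ for all $i$ in the remaining cases. We have not treated the distance-based scheme $\Cdist$ of~\cite{Mat}. For $\Cequal$ and a common order, the actions $IV$ and $DV$ remain open when $\lambda$ is unbounded. It would also be interesting to classify the functions $k(m)$ for which $\lambda$ is unbounded but sublinear in $m$, and to complete the picture for a fixed fraction of approvals with individual orders.

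\end{document}
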